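\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\fmax}{f^{\max}}
\newcommand{\pimax}{\pi^{\max}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Gap}{\mathrm{Gap}^*}

\title{Minimax Policy Improvement from Multiple Oracles via Learned Selectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imitation can spare an agent much of the exploration that reinforcement learning requires, even when its teachers are several suboptimal oracles. The usual benchmark in this setting is the state-wise maximum of the oracles' values. The MAMBA algorithm competes with it up to a bias term, which persists as long as these values are poorly approximated. We show that value estimates are unnecessary: it is enough to represent a \emph{selector}, a rule that names a good oracle in each state. Our algorithm learns a policy and a selector together from unbiased feedback, under the same protocol as MAMBA, and has no bias term when the selector class can name the best oracle. We then determine the minimax rate of the problem. With horizon $T$, $A$ actions, $K$ oracles, classes of log-cardinality $L$, selector error $\zeta$ and $N$ episodes, the optimal gap to the benchmark is
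\[
T\min\Big\{1,\ \sigma+\frac{\zeta}{\log_A(A+\zeta/\sigma)}\Big\},\qquad \sigma=T\sqrt{AKL/N},
\]
up to a factor $O(\sqrt{\log(TAK)})$, provided $T$ and $L$ are at least logarithmic in $NTAK$. In particular, a policy class that contains the target policy suffices for one oracle, but can require exponentially many episodes for two.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) from scratch is expensive, and many applications come with heuristics or older controllers that could guide it. Interactive imitation learning (IL) uses such an oracle by letting it finish episodes that the learner has begun. With one oracle, the observed return is an unbiased estimate of the oracle's value, and policy improvement reduces to online learning~\cite{aggrevate,aggrevated}.

Cheng, Kolobov and Agarwal~\cite{mamba} extended this reduction to $K$ oracles with values $V^1,\dots,V^K$. Their benchmark is $\fmax=\max_kV^k$. Their main result (Theorems~1 and~2 there) says that the iterates of their algorithm MAMBA satisfy
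\begin{equation}\label{eq:mamba}
\E\big[\max_{n\le N}V^{\pi_n}(d_0)\big]\ \ge\ \fmax(d_0)+\E[\Delta_N-\epsilon_N(\Pi)]-O\big(\beta+\sqrt{\nu/N}\big).
\end{equation}
Here $\Delta_N\ge0$ is an improvement term and $\epsilon_N(\Pi)$ is the approximation error of the policy class. The result assumes an online algorithm with expected regret $O(\beta N+\sqrt{\nu N})$ on gradients of bias $\beta$ and variance $\nu$. The bias arises because the learner does not know which oracle is best, so it cannot sample $\fmax$ and uses $\max_k\widehat V^k$ for fitted functions $\widehat V^k$.

Later work keeps this reliance on value estimates. MAPS~\cite{maps} refines them by choosing roll-outs actively. RPI~\cite{rpi} adds the learner to the set of oracles and retains a biased regret term. MaxIteration~\cite{hussing} competes with a different benchmark, given a regression routine that fits every $V^k$ to squared error $\Theta(\varepsilon^3/(KT^4))$. To our knowledge, two questions have remained open: (a) Can the bias in \eqref{eq:mamba} be removed without approximating the oracles' values? (b) What is the best guarantee that any learner can achieve from $N$ episodes?

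Our contributions are as follows.
\begin{enumerate}
\item We replace value estimation by the choice of a \emph{selector}. This gives an online problem with unbiased feedback and the same benchmark as \eqref{eq:mamba} (Lemma~\ref{lem:reduction}).

\item We give an algorithm, ASP (Aggregation of Selector--Policy pairs), with an explicit guarantee that assumes no regret bound and no value approximator (Theorem~\ref{thm:upper}). The term $\beta$ is replaced by the error of the best selector in a given class. This error is zero if that selector names the best oracle, however complicated the values are.

\item We prove a lower bound for all learners that matches the upper bound in all parameters at once, up to a factor $O(\sqrt{\log(TAK)})$ (Theorem~\ref{thm:minimax}). For large $N$ the match is within a constant, and a selector error $\zeta$ costs $\Theta(T\min\{1,\zeta/\log_AN\})$.
\end{enumerate}

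\section{Background: Max-aggregation from Roll-outs}

\paragraph{MDPs and oracles}
We work in an unknown Markov decision process (MDP) with horizon $T$, initial distribution $d_0$, $A$ actions and rewards $r_t=r(s_t,a_t)\in[0,1]$. States carry their time index, and value functions vanish at time $T$. Statements about all states refer to reachable states. We write $V^\pi$ for the value of $\pi$, $d_t^\pi$ for its state distribution at time $t$, and $f(d)=\E_{s\sim d}f(s)$. Logarithms are natural unless a base is shown.

In a roll-in/roll-out episode, the learner acts from $s_0\sim d_0$ and may at any time hand control to one oracle, which finishes the episode. The learner sees all states and rewards, but not the oracle's actions. The policy it finally returns must run without the oracles.

Let $Q^{\max}(s,a)=r(s,a)+\E[\fmax(s')\mid s,a]$, and let $\pimax$ be greedy for $Q^{\max}$, with any tie-breaking rule. Comparison with the action of the best oracle at $s$ gives
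\begin{equation}\label{eq:improvable}
Q^{\max}(s,\pimax(s))\ge\fmax(s).
\end{equation}

\paragraph{Online losses}
We use a slightly more general form of the losses in~\cite{mamba}. Fix $c_1,\dots,c_{T-1}\in[0,1]$ and $c_0=c_T=1$. Make each time $t$ a \emph{cut} independently with probability $c_t$. The cuts divide the horizon into blocks, and $[t,u)$ is a block with probability
\[
w_{tu}=c_tc_u\prod_{t<\tau<u}(1-c_\tau).
\]
Given the round-$n$ policy $\pi_n$, define
\[
U_n(\pi,f)=\sum_{t<u}w_{tu}\,\E\Big[\sum_{\tau=t}^{u-1}r_\tau+f(s_u)\Big],
\]
where $s_t\sim d_t^{\pi_n}$ and $\pi$ acts during $[t,u)$. The online loss is
\[
\ell_n(\pi)=C_n-U_n(\pi,\fmax),\qquad C_n=\sum_{t<u}w_{tu}\fmax(d_t^{\pi_n}).
\]
If $c_t=1-\lambda$ for $0<t<T$, block lengths are geometric, truncated at the horizon, and $\ell_n$ is exactly MAMBA's $\lambda$-weighted loss. We also use \emph{$h$-blocks}, whose cuts are the multiples of $h$ and the time $T$. The cases $h=1$ and $\lambda=0$ coincide.

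Let $\pi^\star$ minimize $\sum_{n\le N}\ell_n$ over the policy class $\Pi$. As in~\cite{mamba}, put
\[
\Delta_N=-\frac1N\sum_n\ell_n(\pimax),\qquad
\epsilon_N(\Pi)=\frac1N\sum_n\big(\ell_n(\pi^\star)-\ell_n(\pimax)\big).
\]
Iterating \eqref{eq:improvable} within each block shows that $\Delta_N\ge0$. If $\pimax\in\Pi$, then $\epsilon_N(\Pi)\le0$.

\section{A Conceptual Framework for Learning without Value Estimates}

\begin{definition}
A \emph{selector} $\kappa$ maps states to distributions on $[K]$. Its value is $f^\kappa(s)=\sum_k\kappa(k|s)V^k(s)$, and its \emph{shortfall} at $s$ is $\fmax(s)-f^\kappa(s)\ge0$.
\end{definition}

\paragraph{Selectors ask for less than values}
If $|\widehat V^k-V^k|\le\delta$ for every $k$, then the selector $\arg\max_k\widehat V^k$ has shortfall at most $2\delta$. Its shortfall is zero wherever each oracle is either best or worse than the best by more than $2\delta$. Thus value classes $\mathcal F_1,\dots,\mathcal F_K$ induce a selector class of log-cardinality at most $\sum_k\log|\mathcal F_k|$. There is no converse. Scaling an episode's rewards by an arbitrary positive function of a fixed context can make the values arbitrarily complex while leaving the best oracle unchanged.

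\paragraph{A joint online problem}
A single roll-out samples $f^\kappa$ without bias, and $f^\kappa$ never exceeds $\fmax$. The policy and the selector can therefore maximize one common gain. For a selector class $\KK$, define
\[
G_n(\pi,\kappa)=U_n(\pi,f^\kappa),\qquad
\zeta_N=\min_{\kappa\in\KK}\frac1N\sum_n\big(U_n(\pi^\star,\fmax)-U_n(\pi^\star,f^\kappa)\big).
\]
So $\zeta_N$ is the expected shortfall of the best selector, summed over the ends of blocks. A member of $\KK$ may change between rounds, provided that its round-$n$ version is fixed before round $n$. For example, $\KK$ may contain the greedy selector of value networks that are being trained alongside.

For a distribution $q$ on $\Pi\times\KK$, let $\pi[q]$ be the following policy. It samples the cuts, draws a fresh pair from $q$ at each cut, and follows the policy of that pair until the next cut. If $q$ is a point mass, $\pi[q]$ is a member of $\Pi$.

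\begin{lemma}\label{lem:reduction}
Let $\pi_n=\pi[q_n]$ and $\Reg_N=\max_{\xi\in\Pi\times\KK}\sum_n\big(G_n(\xi)-\E_{q_n}G_n\big)$. Then
\[
\frac1N\sum_nV^{\pi_n}(d_0)\ \ge\ \fmax(d_0)+\Delta_N-\epsilon_N(\Pi)-\zeta_N-\frac{\Reg_N}{N}.
\]
\end{lemma}

The learner never has to find a selector that is accurate on the states it visits. Only the shortfall of the comparator enters the bound.

\section{ASP: Unbiased Multi-Step Improvement upon Multiple Oracles}

Let $\Pi$ and $\KK$ be finite with $\log(|\Pi||\KK|)\le L$, where $L>0$, and set $W=\sum_{t<u}w_{tu}A^{(u-t)/2}$. Algorithm~\ref{alg:asp} uses one episode per round. It combines importance weighting, as in EXP4~\cite{exp4}, with the Prod update~\cite{prod}. At time $T$ the roll-out is empty, and we take every selector to be uniform there.

\begin{algorithm}[h]
\caption{ASP}\label{alg:asp}
\begin{algorithmic}[1]
\STATE Let $q_1$ be uniform on $\Pi\times\KK$, and let $\eta=\sqrt{2L/(NKT^2W^2)}$.
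\FOR{$n=1,\dots,N$}
\STATE Draw $(t,u)$ with probability $w_{tu}A^{(u-t)/2}/W$.
\STATE Run $\pi_n=\pi[q_n]$ until time $t$, and take uniform actions during $[t,u)$.
\STATE Hand over to a uniform oracle $k$, and record $R=\sum_{\tau\ge t}r_\tau$.
\STATE For each $\xi=(\pi,\kappa)$, let $\rho(\xi)=K\kappa(k|s_u)\prod_{\tau=t}^{u-1}\big(A\,\pi(a_\tau|s_\tau)\big)$.
\STATE Set $\widehat G_n(\xi)=WA^{-(u-t)/2}\rho(\xi)R$ and $q_{n+1}(\xi)\propto q_n(\xi)\big(1+\eta\widehat G_n(\xi)\big)$.
\ENDFOR
\STATE Return $\widehat\pi$, drawn uniformly from $\pi_1,\dots,\pi_N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every MDP, every set of oracles and every choice of cut probabilities, ASP satisfies
\[
\E V^{\widehat\pi}(d_0)\ \ge\ \fmax(d_0)+\E[\Delta_N-\epsilon_N(\Pi)-\zeta_N]-WT\sqrt{8KL/N}.
\]
\end{theorem}

The bound holds for a random iterate, hence also for the best one. It covers every $\lambda\in[0,1]$ and does not require $\pimax\in\Pi$. For $\lambda=0$, if some selector in $\KK$ always names a best oracle, it gives \eqref{eq:mamba} with the whole term $O(\beta+\sqrt{\nu/N})$ replaced by $T^2\sqrt{8AKL/N}$.

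\subsection{Trade-off between Selector Error and Sampling Error}

Suppose some $\kappa\in\KK$ has shortfall at most $\zeta$ in every state, and put $\sigma=T\sqrt{AKL/N}$. For $h$-blocks with $1\le h\le T$, we have $\zeta_N\le(\lceil T/h\rceil-1)\zeta\le T\zeta/h$ and $W\le(2T/h)A^{h/2}$. Theorem~\ref{thm:upper} gives
\begin{equation}\label{eq:blocks}
\E V^{\widehat\pi}(d_0)\ \ge\ \fmax(d_0)+\E[\Delta_N-\epsilon_N(\Pi)]-\frac Th\Big(\zeta+6\sigma A^{(h-1)/2}\Big).
\end{equation}
Longer blocks consult the selector less often but are harder to explore. As $N$ grows, $h$ can grow like $\log_AN$. The cost of an imperfect selector therefore shrinks with more data, even if the selector itself never improves.

\subsection{Gradient and Batch Implementations}

ASP enumerates $\Pi\times\KK$. Two variants avoid maintaining a weight for each pair. The first keeps MAMBA's first-order form and uses a supplied selector $\kappa_n$ in round $n$, so that $\KK$ has a single member. Let $M=\sum_{t<u}w_{tu}\le T$. Draw $(t,u)$ with probability $w_{tu}/M$, run $\pi_n\in\Pi$ until time $u$, hand over to $k\sim\kappa_n(\cdot|s_u)$, and set
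\[
\widehat\nabla_n=M\Big(\sum_{\tau\ge t}r_\tau\Big)\sum_{\tau=t}^{u-1}\nabla\log\pi_n(a_\tau|s_\tau).
\]

\begin{proposition}\label{prop:gradient}
Let $\Pi$ be a differentiable class of positive policies with $\E_{a\sim\pi(\cdot|s)}\|\nabla\log\pi(a|s)\|_2^2\le\Gamma^2$. Then $\widehat\nabla_n$ is unbiased for the gradient of $G_n(\cdot,\kappa_n)$ at $\pi_n$, and its second moment is at most $MT^3\Gamma^2$. If a first-order algorithm has the regret bound assumed in \eqref{eq:mamba} on the losses $-G_n(\cdot,\kappa_n)$, it satisfies Theorem~\ref{thm:upper} with last term $O(\Gamma\sqrt{MT^3/N})$.
\end{proposition}

The second variant needs no online learner. It uses $h$-blocks, of which there are $M=\lceil T/h\rceil$, and trains them in time order, as in forward training~\cite{forward}. Assume $N\ge M$. For each block, roll in with the blocks already trained and collect $\lfloor N/M\rfloor$ episodes as in lines 4--5 of ASP. Then choose the pair that maximizes the sum of $\rho(\xi)R$ over these episodes. Let $L_i$ be the logarithm of the number of distinct restrictions of pairs to block $i$, meaning the policy within the block and the selector at its end.

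\begin{proposition}\label{prop:batch}
This procedure makes $M$ empirical maximizations. Its output $\widehat\pi$ is Markov and satisfies Theorem~\ref{thm:upper} with last term $O\big(MT\sqrt{A^hK\sum_iL_i/N}\big)$, where $\Delta$, $\epsilon$ and $\zeta$ are computed from the single roll-in $\widehat\pi$.
\end{proposition}

If the classes are products over time steps, then $\sum_iL_i\le L$ and the rate in \eqref{eq:blocks} is retained. In general, at most a factor $\sqrt M$ is lost.

\section{Minimax Rates and Discussion}

Call an MDP with $K$ oracles \emph{admissible} for $(\Pi,\KK,\zeta)$ if $\pimax\in\Pi$ and some $\kappa\in\KK$ has shortfall at most $\zeta$ in every state. Define
\[
\Gap=\sup_{\Pi,\KK}\ \inf_{\text{learner}}\ \sup_{\text{admissible}}\ \E\big[\fmax(d_0)-V^{\widehat\pi}(d_0)\big].
\]
The outer supremum ranges over state spaces and classes with $\log(|\Pi||\KK|)\le L$. The learner knows $\Pi$, $\KK$ and $\zeta$, and uses $N$ adaptively chosen episodes. It may return any randomized, history-dependent policy. Write
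\[
\Lambda=\log(TAK),\qquad \Lambda_N=\log(NTAK),\qquad
\Psi(\sigma,\zeta)=T\min\Big\{1,\ \sigma+\frac{\zeta}{\log_A(A+\zeta/\sigma)}\Big\}.
\]

\begin{theorem}\label{thm:minimax}
Let $A\ge4$, $K\ge2$, $\zeta\in[0,T]$ and $\min\{T,L\}\ge44\Lambda_N$. With $\sigma=T\sqrt{AKL/N}$ and a universal constant $c>0$,
\[
c\,\Psi\big(\sigma/\sqrt\Lambda,\ \zeta\big)\ \le\ \Gap\ \le\ 6\,\Psi(\sigma,\zeta).
\]
ASP with $h$-blocks attains the upper bound. For $\zeta=0$, it suffices that $\min\{T,L\}\ge44\Lambda$.
\end{theorem}

The two sides differ by a factor $O(\sqrt\Lambda)$, which does not depend on $N$. Some condition on $T$ and $L$ is needed, since the oracles can be ignored once $N$ is far larger than $|\Pi|$ or $A^TL$.

\paragraph{Exact selectors}
For $\zeta=0$, the number of episodes needed to reach a small gap $\varepsilon$ is $\Theta(T^4AKL/\varepsilon^2)$, up to a factor $\Lambda$. In the worst case, no active choice of oracles or hand-over times improves the exponent of any parameter.

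\paragraph{Imperfect selectors}
Let $\zeta>0$ and $N\ge(T^2AKL/\zeta^2)^2$. Then $N^{1/4}\le\zeta/\sigma\le\zeta\sqrt\Lambda/\sigma\le\sqrt N$. Both logarithms in Theorem~\ref{thm:minimax} are therefore $\Theta(\log_AN)$, and $\sigma=O(\zeta/\log_AN)$. With universal constants,
\[
\Gap=\Theta\big(T\min\{1,\ \zeta/\log_AN\}\big).
\]

\paragraph{One oracle versus two}
With one oracle the shortfall is always zero, so $\pimax\in\Pi$ is enough for polynomial sample complexity. Now take $K=2$ and $\zeta=T$, which makes the condition on selectors vacuous. Theorem~\ref{thm:minimax} gives $\Gap\ge cT$ for every $N\le e^{\min\{T,L\}/44}/(2TA)$. Thus $\beta$ cannot simply be deleted from \eqref{eq:mamba} while $\nu$ stays polynomial. Some side information, such as a selector class, is necessary.

\paragraph{Approximate values}
Giving the learner value estimates does not remove the cost of their error either.

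\begin{proposition}\label{prop:values}
Let $K=2$, $A\ge4$, $T\ge44\Lambda_N$ and $\delta\in(0,T]$. There are a class $\Pi$ with $\log|\Pi|\le3\Lambda_N$ and known functions $\widehat V^1,\widehat V^2$ with the following property. Every learner has expected gap $\Omega\big(T\min\{1,\delta/\log_A(NTA)\}\big)$ on some instance with $\pimax\in\Pi$ and $|\widehat V^k-V^k|\le\delta$.
\end{proposition}

For large $N$ this matches \eqref{eq:blocks} with $\zeta=2\delta$. In the worst case, one may keep only the index of the largest estimate.

\paragraph{Summary}
The difficulty of imitating several oracles is governed by how well the best one can be named. A class of selectors removes the bias from MAMBA's guarantee when it is exact, and gives the optimal dependence on its error when it is not. Some limitations remain. Our unconditional bounds concern finite classes and action sets, and the best $h$ depends on $\zeta$. The comparison with MAMBA is a worst-case one, since on a given instance a fitted critic can have lower variance, or errors that cancel in the gradient. We have not closed the $\sqrt\Lambda$ gap, and we report no experiments.

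\section*{Broader Impact}
These results concern sample complexity and have no direct application. They do suggest caution in practice: a learner trained from several good controllers can end up far worse than each of them, so it should be evaluated on its own before use.

\appendix

\section{MDP Examples for the Lower Bounds}\label{app:lock}

Both terms of the lower bound come from one family of combination locks. The attainable value is determined by the time of the learner's \emph{last} mistake. Each new mistake erases the effect of the earlier ones, so a roll-out says little even though the total loss is large.

\paragraph{Parameters}
Fix integers $g\ge0$ and $D\ge1$, and a number $0\le\gamma\le1/(4T)$. Let
\[
H=\lfloor T/2\rfloor,\quad B=A-2,\quad J=\lfloor K/2\rfloor,\quad P=g+1+\lceil\log_B(T^2K)\rceil,
\]
and assume $P\le T/4$. For $0\le t\le H$, put
\[
p_t=\tfrac34-\gamma\min\{t,H-P\}\in[\tfrac58,\tfrac34].
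\]
Each context $i\in[D]$ has a secret key $\theta_i=(\theta_{i,0},\dots,\theta_{i,P-1})\in[B]^P$ and a secret index $j_i\in[J]$. The actions are $B$ key symbols and two exits $e_0,e_1$.

\paragraph{Dynamics}
There are two absorbing states, \emph{win} and \emph{lose}. The reward is $1$ in \emph{win} at times $t\ge H$, and $0$ otherwise. A return is thus $T-H$ times the indicator of winning.

At times $t<H$, the other states are lock states $(i,t,m,b,b')$. The context $i$ is drawn uniformly at the start of the episode. The counter $m\le t$ starts at $0$. The bits $b,b'$ are fair and are redrawn independently at every step.
\begin{itemize}
\item The \emph{correct} symbol $\theta_{i,\,t\bmod P}$ leaves $m$ unchanged. Any other symbol sets $m=t+1$. If $t+1=H$, the episode is then won with probability $p_m$ and lost otherwise.
\item The exit $e_b$ wins with probability $p_m$, and $e_{1-b}$ wins with probability $1-p_m$. An exit that does not win loses.
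\end{itemize}

\paragraph{Oracles}
Every oracle exits at once. By mixing the two exits it can win with any probability in $[1-p_m,p_m]$. We choose these probabilities as follows.
\begin{itemize}
\item An oracle outside the pair $\{2j_i-1,2j_i\}$ wins with probability $p_t$.
\item The member of the pair indicated by $b'$ wins with probability $p_m$.
\item The other member wins with probability $p_m-2\min\{p_m-p_t,\gamma g\}$.
\end{itemize}
All three numbers lie in $[1/2,p_m]$, so they are feasible. Averaged over $b'$, either member of the pair wins with probability
\begin{equation}\label{eq:pbar}
\bar p=p_t+(p_m-p_t-\gamma g)_+.
\end{equation}

\paragraph{Classes}
In a lock state, $\fmax=(T-H)p_m$. No action has a larger $Q^{\max}$, and the correct symbol attains this value. Hence playing the correct symbol is a valid choice of $\pimax$. Let $\Pi$ contain this policy for every possible $\theta$. Let $\KK$ contain the selector $i\mapsto2j_i-1$ for every possible $j$. The true selector has shortfall at most $2T\gamma g$, and
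\begin{equation}\label{eq:size}
\log(|\Pi||\KK|)=D(P\log B+\log J)\le D(g\log A+2\Lambda).
\end{equation}

\paragraph{Observed states}
The learner sees the full state, so we encode $(m,b,b')$. Identify it with a residue $x$ modulo $4(t+1)$. At each step draw a fresh uniform $z\in[Y]$, where $Y$ is a large integer, and present the state as $(i,t,z,x+\phi(t,z))$. The table $\phi$ is part of the instance. For each $(\theta,j,\phi)$ this is a finite, fully observed MDP with Markov oracles and the values computed above. The state space and the classes do not depend on $(\theta,j,\phi)$.

\begin{lemma}\label{lem:lock}
Suppose $\gamma\le\frac1{18}\sqrt{JB^{g+1}D/N}$, and draw $\theta,j,\phi$ independently and uniformly. Then every learner has expected gap at least $\gamma T^2/32-T^2(N+1)^2/Y$.
\end{lemma}

\section{Additional Notes on Related Work}

The benchmark, the $\lambda$-weighted loss and the terms $\Delta_N$ and $\epsilon_N(\Pi)$ are due to Cheng et al.~\cite{mamba}, and the telescoping step in Lemma~\ref{lem:reduction} is their performance difference identity. The single-oracle reduction with exploratory actions is due to Ross and Bagnell~\cite{aggrevate}. Choosing an expert by state is an old idea~\cite{jacobs}, used in IL by~\cite{oil,maps} and in distillation by~\cite{wei}. What we add is its use as a jointly learned lower bound on $\fmax$, and the resulting optimal rate.

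Hussing et al.~\cite{hussing} compete with approximate max-following policies, and their output calls the oracles. Their guarantee is not directly comparable to ours. Viano et al.~\cite{viano} study a single expert whose actions are observed and whose $Q$-function is realizable.

Lookahead was used to reduce the effect of an imperfect oracle in THOR~\cite{thor}, and a related trade-off by chunking appears in~\cite{rohatgi}. The closest lower bound is that of Du, Yang and Wang~\cite{du}. For RL without oracles, they show that a learner given a $\delta$-accurate $Q^*$ needs $\exp(\Omega(h))$ samples to reach suboptimality of order $T\delta/h$. Proposition~\ref{prop:values} extends this phenomenon to learners with oracle roll-outs. Our construction must also withstand those roll-outs, and it yields the statistical term together with the bias term.

Hiding a latent state behind observations that never repeat is a standard device~\cite{kal,sekhari}. The logarithmic moment bound in the proof of Theorem~\ref{thm:upper} follows~\cite{catoni,neu}.

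\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:reduction}}

Along any trajectory of $\pi_n$,
\[
\sum_{\tau<T}r_\tau-\fmax(s_0)=\sum_{\text{blocks }[t,u)}\Big(\sum_{\tau=t}^{u-1}r_\tau+\fmax(s_u)-\fmax(s_t)\Big).
\]
The event that $[t,u)$ is a block depends only on the cut indicators at times $t,\dots,u$, which are independent of $s_t$. Given this event, the block is played by one fresh draw from $q_n$. Taking expectations and using $\fmax\ge f^\kappa$,
\[
V^{\pi_n}(d_0)-\fmax(d_0)=\E_{(\pi,\kappa)\sim q_n}U_n(\pi,\fmax)-C_n\ \ge\ \E_{q_n}G_n-C_n.
\]
Let $\kappa^\star$ attain the minimum in $\zeta_N$. By the definition of regret, the average of the right side over $n$ is at least
\[
\frac1N\sum_n\big(G_n(\pi^\star,\kappa^\star)-C_n\big)-\frac{\Reg_N}N
=-\frac1N\sum_n\ell_n(\pi^\star)-\zeta_N-\frac{\Reg_N}N.
\]
Finally, $-\frac1N\sum_n\ell_n(\pi^\star)=\Delta_N-\epsilon_N(\Pi)$. \qed

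\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\E_n$ denote expectation given the first $n-1$ rounds. These rounds determine $q_n$ and $G_n$.

\emph{Moments.} Given $(t,u)$, the weight $\rho(\xi)$ is the likelihood ratio of the episode under $\xi$ to the episode under uniform exploration. Hence $\rho(\xi)R$ has mean $\E[\sum_{\tau=t}^{u-1}r_\tau+f^\kappa(s_u)]$, with $\pi$ acting in the block. Since $\rho$ has mean $1$ and is at most $KA^{u-t}$, the second moment of $\rho R$ is at most $KA^{u-t}T^2$. Averaging over $(t,u)$ gives
\[
\E_n\widehat G_n(\xi)=G_n(\xi),\qquad \E_n\widehat G_n(\xi)^2\le v:=KT^2W^2.
\]

\emph{The update.} Give every pair initial weight $1$. In round $n$ the total weight is multiplied by $1+\eta\E_{q_n}\widehat G_n$. Therefore, for every $\xi$,
\begin{equation}\label{eq:prod}
\sum_n\log\big(1+\eta\widehat G_n(\xi)\big)\le L+\eta\sum_n\E_{q_n}\widehat G_n.
\end{equation}

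\emph{The comparator.} The best pair depends on the whole run, so we need a uniform bound. For $x\ge0$ we have $1/(1+x)\le1-x+x^2$. Thus
\[
\E_n\big[(1+\eta\widehat G_n(\xi))^{-1}\big]\le\exp\big(-\eta G_n(\xi)+\eta^2v\big).
\]
It follows that $X(\xi)=\sum_n\big[\eta G_n(\xi)-\eta^2v-\log(1+\eta\widehat G_n(\xi))\big]$ satisfies $\E e^{X(\xi)}\le1$. By Jensen's inequality, $\E\max_\xi X(\xi)\le L$. Combining this with \eqref{eq:prod} and unbiasedness,
\[
\E\,\Reg_N\le 2L/\eta+N\eta v=\sqrt{8NvL}.
\]
Lemma~\ref{lem:reduction} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:gradient}}

The roll-in distribution in $G_n$ does not depend on the policy argument. The likelihood-ratio formula, applied within each block, therefore gives unbiasedness. Given $(t,u)$, the scores are martingale differences, so their sum has second moment at most $(u-t)\Gamma^2$. The blocks partition the horizon, so $\sum_{t<u}w_{tu}(u-t)=T$. Hence
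\[
\E_n\|\widehat\nabla_n\|_2^2\le M^2T^2\Gamma^2\sum_{t<u}\frac{w_{tu}}M(u-t)=MT^3\Gamma^2.
\]
Apply the assumed regret bound with $\beta=0$, and then Lemma~\ref{lem:reduction} with point masses $q_n$. \qed

\subsection{Proof of Proposition~\ref{prop:batch}}

Let $G^i(\xi)$ be the term of block $i$ in the gain with roll-in $\widehat\pi$. It is determined by the blocks trained earlier. Given those blocks, the $n=\lfloor N/M\rfloor$ samples of $\rho(\xi)R$ are i.i.d.\ with mean $G^i(\xi)$. They lie in $[0,TKA^h]$ and have second moment at most $T^2KA^h$.

Put $x_i=KA^hL_i/n$, and let $\xi_i$ be the chosen pair. Bernstein's inequality and a union bound give
\[
\E\big[\max_\xi G^i(\xi)-G^i(\xi_i)\big]=O\big(T(\sqrt{x_i}+x_i)\big).
\]
(If $L_i=0$, the left side is zero.) The left side is also at most $T$, so it is $O(T\sqrt{x_i})$. The proof of Lemma~\ref{lem:reduction} applies with one round, with block $i$ played by $\xi_i$, and with the sum of these errors in place of the regret. Now use $n\ge N/(2M)$ and $\sum_i\sqrt{L_i}\le\sqrt{M\sum_iL_i}$. \qed

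\subsection{Proof of Lemma~\ref{lem:lock}}

\emph{Step 1: removing the encoding.}
Consider the $N$ training episodes and one test episode of $\widehat\pi$. Sample each entry of $\phi$ when it is first used. Until some pair $(t,z)$ recurs, this process agrees with one that uses a fresh uniform offset at every visit. A recurrence has probability at most $T(N+1)^2/Y$, so the expected test returns differ by at most $T^2(N+1)^2/Y$.

With fresh offsets, the last two coordinates of the state are independent noise, which the learner could generate itself. We may therefore assume that it sees only $(i,t)$ in lock states. An episode then consists of a context, a query and one response bit, win or lose. The query is a string of key symbols that ends in an exit, in a hand-over, or at time $H$. It is a function of the context, the earlier episodes and the learner's private randomness.

\emph{Step 2: the signal in one query.}
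Define the \emph{null} winning probability of a query to be $1/2$ for an exit, $p_t$ for a hand-over at time $t$, and $p_H$ for a string of length $H$. Let $x$ be the true winning probability minus the null one, averaged over the bits $b,b'$. We claim that, for every fixed query and uniform $(\theta_i,j_i)$,
\begin{equation}\label{eq:signal}
\E x^2\le\frac{7\gamma^2}{JB^{g+1}}.
\end{equation}
At time $t$, the number $t-m$ is the length of the current run of correct symbols. Any $l$ consecutive steps involve $\min\{l,P\}$ distinct entries of the key, so $\Pb(t-m\ge l)\le B^{-\min\{l,P\}}$. By the choice of $P$, we also have $H^2B^{-P}\le1/(JB^{g+1})$. There are three cases.
\begin{itemize}
\item For an exit, $x=0$ because $b$ is fair and unobserved.
\item For a string of length $H$, $x=p_m-p_H$. This is at most $\gamma H$ and vanishes unless $H-m>P$. Hence $\E x^2\le\gamma^2H^2B^{-P}$.
\item For a hand-over, $x=0$ unless the oracle is in the secret pair. That event has probability at most $1/J$ and is independent of $\theta_i$. On it, \eqref{eq:pbar} gives $0\le x\le\gamma(t-m-g)_+$. Since $B\ge2$,
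\[
\E(t-m-g)_+^2=\sum_{l\ge1}(2l-1)\Pb(t-m\ge g+l)
\le B^{-(g+1)}\sum_{l\ge1}\frac{2l-1}{2^{l-1}}+H^2B^{-P}\le7B^{-(g+1)}.
\]
\end{itemize}
This proves \eqref{eq:signal}.

\emph{Step 3: the key stays hidden.}
Let $\Pb$ be the joint law of the secrets, the private randomness and the training data. Let $\Pb_i$ be the same law, except that queries in context $i$ are answered with the null probabilities. Under $\Pb_i$, the pair $(\theta_i,j_i)$ is independent of all contexts, queries, responses and private randomness.

Whenever $x\ne0$, the true winning probability $p+x$ lies in $[5/8,3/4]$. The Bernoulli divergence therefore satisfies
\[
\mathrm{kl}(p\,\|\,p+x)\le\frac{x^2}{(p+x)(1-p-x)}\le\frac{16}3x^2.
\]
Each episode has context $i$ with probability $1/D$. By the chain rule and \eqref{eq:signal},
\[
\mathrm{KL}(\Pb_i\,\|\,\Pb)\le\frac ND\cdot\frac{16}3\cdot\frac{7\gamma^2}{JB^{g+1}}\le\frac{112}{3\cdot324}<\frac18.
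\]
By Pinsker's inequality, the total variation distance is at most $1/4$.

\emph{Step 4: the test episode.}
Include the test-time coins of $\widehat\pi$ in the private randomness. Let $E_i$ be the event that, in context $i$, $\widehat\pi$ plays $H$ key symbols and the last $P$ are correct. Then $\Pb_i(E_i)\le B^{-P}\le1/4$, so $\Pb(E_i)\le1/2$.

Outside $E_i$, the policy either exits and wins with probability $1/2\le p_H$, or ends with $m>H-P$ and wins with probability $p_H$. On $E_i$ it wins with probability at most $p_0$. Since $\fmax(d_0)=(T-H)p_0$, the expected gap is at least
\[
\tfrac12(T-H)(p_0-p_H)=\tfrac12(T-H)\,\gamma\,(H-P)\ge\gamma T^2/32.
\]
Here we used $T-H\ge T/2$ and $H-P\ge T/4-1/2\ge T/8$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

Put $\underline\sigma=\sigma/\sqrt\Lambda$, $y=\log_A(A+\zeta/\sigma)$ and $\underline y=\log_A(A+\zeta/\underline\sigma)$. Since $L\ge\Lambda$ and $\zeta\le T$, we have $\zeta/\underline\sigma\le\sqrt N$. Hence
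\begin{equation}\label{eq:y}
1\le y\le\underline y\le\Lambda_N/\log A\le T.
\end{equation}

\emph{Upper bound.}
Use \eqref{eq:blocks} with $h=\lfloor y\rfloor\ge y/2$. On an admissible instance, $\Delta_N-\epsilon_N(\Pi)\ge0$. Also $\sigma A^{(h-1)/2}\le\sigma A^{y-1}=\sigma+\zeta/A$. The gap is thus at most
\[
\frac Th\Big(6\sigma+\frac52\zeta\Big)\le6T\Big(\sigma+\frac\zeta y\Big).
\]
It is also at most $T$.

\emph{Lower bound.}
For an integer $0\le g\le9\underline y$, use the construction of Appendix~\ref{app:lock} with
\[
D=\Big\lfloor\frac{L}{g\log A+2\Lambda}\Big\rfloor,\qquad
\gamma=\min\Big\{\frac1{4T},\ \frac{\zeta}{2Tg},\ \frac1{18}\sqrt{\frac{JB^{g+1}D}{N}}\Big\}.
\]
The middle term is omitted when $g=0$. By \eqref{eq:y}, $g\log A+2\Lambda\le11\Lambda_N\le L$, so $D\ge1$. Moreover,
\[
P\le g+2+\log_2(T^2K)\le11\Lambda_N\le T/4.
\]
By \eqref{eq:size} the classes are small enough, and the instances are admissible because $2T\gamma g\le\zeta$.

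We have $J\ge K/3$, $B\ge A/2$ and $D\ge L/(2(g+2)\Lambda)$. Since $B\ge2$ and $B\ge\sqrt A$, we also have $B^g\ge2^{g/2}A^{g/4}\ge\frac{g+2}3A^{g/4}$. Together these give
\[
JB^{g+1}D\ge\frac{AKL}{36\Lambda}A^{g/4}.
\]
The definition of $\Gap$ allows any state space, so we may let $Y\to\infty$ in Lemma~\ref{lem:lock}. This yields
\begin{equation}\label{eq:family}
\Gap\ge\frac T{32}\min\Big\{\frac14,\ \frac\zeta{2g},\ \frac{\underline\sigma A^{g/8}}{108}\Big\}.
\end{equation}
Taking $g=0$ gives $\Gap\ge\frac T{3456}\min\{1,\underline\sigma\}$. Taking $g=\lceil8\underline y\rceil\le9\underline y$ makes $\underline\sigma A^{g/8}\ge\zeta$, and gives $\Gap\ge\frac T{3456}\min\{1,\zeta/\underline y\}$. Averaging the two bounds proves the theorem with $c=1/6912$.

When $\zeta=0$, only $h=1$ and $g=0$ are needed. The conditions $D\ge1$ and $P\le T/4$ then follow from $\min\{T,L\}\ge44\Lambda$. \qed

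\subsection{Proof of Proposition~\ref{prop:values}}

Use Appendix~\ref{app:lock} with $D=J=1$, $g=\lceil\log_B(NT)\rceil$ and $\gamma=\min\{1/(4T),\delta/(Tg)\}$. Then $\log|\Pi|=P\log B\le\log(2NT^3A^3)\le3\Lambda_N$, which also gives $P\le T/4$.

Append the number $\bar p$ from \eqref{eq:pbar} to each lock state, without encoding it. Let $\widehat V^1=\widehat V^2=(T-H)\bar p$ in lock states, and let both be exact in the absorbing states. These functions do not depend on the instance. The two oracles win with probabilities $\bar p\pm\min\{p_m-p_t,\gamma g\}$, so $|\widehat V^k-V^k|\le T\gamma g\le\delta$.

Remove the encoding as in Step 1 of the proof of Lemma~\ref{lem:lock}. Couple the resulting process with one that always displays $\bar p=p_t$ and answers with the null probabilities. The two agree until some episode contains $g+1$ consecutive correct symbols. In the null process the actions are independent of the key. Over the training and test episodes, such a run therefore has probability at most $(N+1)HB^{-(g+1)}\le1/2$.

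If no such run occurs, the test episode is won with probability at most $p_H$. As in Step 4, the expected gap is at least $\gamma T^2/32-T^2(N+1)^2/Y$. Take $Y$ large, and use $g\le2\log_A(NTA)$. \qed

\end{document}
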